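# Minmax Convex Pairs by Pairing Two Normal Vectors

Claude

*Autonomous unpublished manuscript*

Greco (2006, [3]) proved that two nonempty convex subsets $X,Y$ of a real Hilbert space satisfy $\inf_{x\in X}\sup_{y\in Y}\langle x,y\rangle=\sup_{y\in Y}\inf_{x\in X}\langle x,y\rangle$ exactly when the pair $(X,Y)$ is *consistent* and *normal*. We give a short proof of this theorem in full generality. If the equality fails for a normal pair, each half of normality supplies a separating hyperplane. Pairing the two normal vectors shows that both hyperplanes are vertical, so the pair is not consistent. The only result quoted is the existence of a point of least norm in a nonempty closed convex set. Greco's second criterion, for *closure feasible* pairs, follows from the same lemmas. The last section shows that the first criterion fails in every incomplete real inner product space.

## 1. Greco's criteria for minmax convex pairs

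Throughout, $X$ and $Y$ are nonempty convex subsets of a real Hilbert space $E$. They need not be closed or bounded. We use the terminology of [3]. The **support functions** are

$$\delta_Y^+(v):=\sup_{y\in Y}\langle v,y\rangle\in\mathbb R\cup\{+\infty\},\qquad \delta_X^-(w):=\inf_{x\in X}\langle x,w\rangle\in\mathbb R\cup\{-\infty\}.$$

One always has $\sup_Y\delta_X^-\le\inf_X\delta_Y^+$. When the two sides are equal, infinite values being allowed, $(X,Y)$ is a **minmax pair**.

Write $B_\varepsilon(A)$ for the set of points at distance less than $\varepsilon$ from $A$. The pair is **consistent** when it has at least one of the properties

$$\inf_{B_\varepsilon(X)}\delta_Y^+<+\infty\ \text{ for all }\varepsilon>0\qquad(\textit{inf-consistency}),$$

$$\sup_{B_\varepsilon(Y)}\delta_X^->-\infty\ \text{ for all }\varepsilon>0\qquad(\textit{sup-consistency}).$$

It is **normal** when it has both of the properties

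$$\inf_X\delta_Y^+=\sup_{\varepsilon>0}\inf_{B_\varepsilon(X)}\delta_Y^+\qquad(\textit{inf-normality}),$$

$$\sup_Y\delta_X^-=\inf_{\varepsilon>0}\sup_{B_\varepsilon(Y)}\delta_X^-\qquad(\textit{sup-normality}).$$

The main theorem of [3] is the following.

**Theorem 1.1 (Greco's criterion for consistent pairs).** *Let $X,Y$ be nonempty convex subsets of a real Hilbert space. For $(X,Y)$ to be minmax, it is necessary and sufficient that it be consistent and normal.*

The second criterion uses the closures $\overline X,\overline Y$. The pair is **closure feasible** when $\inf_{\overline X}\delta_Y^+<+\infty$ or $\sup_{\overline Y}\delta_X^->-\infty$. It is **boundary inf-negligible** when $\inf_{\overline X}\delta_Y^+=\inf_X\delta_Y^+$, and **boundary sup-negligible** when $\sup_{\overline Y}\delta_X^-=\sup_Y\delta_X^-$.

**Theorem 1.2 (Greco's criterion for closure feasible pairs).** *For nonempty convex subsets $X,Y$ of a real Hilbert space, each of these conditions implies the other two:*

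(i) *the pair $(X,Y)$ is minmax;*

(ii) *it is closure feasible, inf-normal and boundary sup-negligible;*

(iii) *it is closure feasible, sup-normal and boundary inf-negligible.*

The proof of Theorem 1.1 in [3] constructs a point of $\overline Y$ at which $\delta_X^-$ is large. So does the proof obtained from conjugate duality (Rockafellar [4], [5]). The proof below omits this construction: it never has to place a separating vector in $\overline X$ or $\overline Y$, because it tests the two separating vectors against each other. Remarks 2.5 and 2.6 compare the proofs and credit the borrowed ideas.

We quote one fact ([6], Theorem 4.10):

(**least norm principle**) *Every nonempty closed convex subset of a Hilbert space contains a point of least norm.*

## 2. Proof of Theorems 1.1 and 1.2

We have $\delta_{-X}^+(w)=-\delta_X^-(w)$ and $\delta_Y^-(-v)=-\delta_Y^+(v)$. Hence passing from $(X,Y)$ to $(Y,-X)$ exchanges each "inf-" property with its "sup-" counterpart, and preserves both closure feasibility and the minmax property. We call this *symmetry*.

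The first lemma is the textbook strong separation theorem.

**Lemma 2.1.** *In a real Hilbert space, let $A$ be a nonempty convex set at positive distance from a convex cone $K$ containing $0$. Then some vector $h$ satisfies*

$$\langle k,h\rangle\le0<\inf_{z\in A}\langle z,h\rangle\qquad\text{for all }k\in K.$$

**Proof.** Let $h$ be a point of least norm of $C:=\overline{A-K}$. By hypothesis $h\ne0$. For $c\in C$, expanding $\|h+s(c-h)\|^2\ge\|h\|^2$ and letting $s\downarrow0$ gives $\langle c,h\rangle\ge\|h\|^2$. Apply this to $c=z-tk$, where $z\in A$ and $k\in K$, first with $t=0$ and then with $t\to+\infty$. □

**Lemma 2.2.** *Let $(X,Y)$ be inf-normal and let $a<\inf_X\delta_Y^+$ be a real number. Then there are $p\in E$ and $\lambda\ge0$ such that*

$$\lambda a<\delta_X^-(p),\qquad\text{and}\qquad\langle v,p\rangle\le\lambda\,\delta_Y^+(v)\ \text{ whenever }\delta_Y^+(v)\text{ is finite}.\tag{1}$$

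*If (1) holds with $\lambda=0$, then $(X,Y)$ is not inf-consistent.*

**Proof.** By inf-normality, $\delta_Y^+\ge a+\varepsilon$ on $B_\varepsilon(X)$ for some small $\varepsilon>0$. So in $E\times\mathbb R$ the set $A:=X\times\{a\}$ is at distance at least $\varepsilon$ from the convex cone $K:=\{(v,t):\delta_Y^+(v)\le t\}$. Lemma 2.1 gives $h=(p,-\lambda)$ with

$$\langle v,p\rangle-\lambda t\le0<\delta_X^-(p)-\lambda a\qquad\text{for all }(v,t)\in K.$$

This yields (1), and $\lambda\ge0$ because $(0,1)\in K$.

If $\lambda=0$, then $\delta_X^-(p)>0$. Thus $\langle v,p\rangle>0$ for all $v\in B_r(X)$, where $r:=\delta_X^-(p)/\|p\|$, and (1) forces $\delta_Y^+=+\infty$ on $B_r(X)$. □

**Proposition 2.3 (Necessary conditions).** *If $(X,Y)$ is minmax, then it has all the properties named in Theorems 1.1 and 1.2.*

**Proof.** For $y\in Y$ and $v\in B_\varepsilon(X)$ we have $\delta_Y^+(v)\ge\langle v,y\rangle\ge\delta_X^-(y)-\varepsilon\|y\|$. Since also $X\subset\overline X\subset B_\varepsilon(X)$,

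$$\sup_Y\delta_X^-\le\sup_{\varepsilon>0}\inf_{B_\varepsilon(X)}\delta_Y^+\le\inf_{\overline X}\delta_Y^+\le\inf_X\delta_Y^+.$$

For a minmax pair all four terms agree. This gives inf-normality and boundary inf-negligibility, and symmetry gives their counterparts. The common value is $<+\infty$ or $>-\infty$, which gives closure feasibility and consistency. □

**Proof of Theorem 1.1.** Necessity is contained in Proposition 2.3. For sufficiency, suppose that $(X,Y)$ is normal but not minmax. We show that it is not consistent.

Choose a real number $a$ with $\sup_Y\delta_X^-<a<\inf_X\delta_Y^+$. Lemma 2.2 gives $p$ and $\lambda\ge0$ satisfying (1). Applied to $(Y,-X)$ and $-a$, it gives a vector, which we write as $-q$, and a number $\mu\ge0$ such that

$$\delta_Y^+(q)<\mu a,\qquad\text{and}\qquad\mu\,\delta_X^-(w)\le\langle q,w\rangle\ \text{ whenever }\delta_X^-(w)\text{ is finite}.\tag{2}$$

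The strict inequalities in (1) and (2) show that $\delta_X^-(p)$ and $\delta_Y^+(q)$ are finite. We may therefore take $v=q$ in (1) and $w=p$ in (2):

$$\lambda\mu a\ \le\ \mu\,\delta_X^-(p)\ \le\ \langle q,p\rangle\ \le\ \lambda\,\delta_Y^+(q)\ \le\ \lambda\mu a.\tag{3}$$

The first inequality would be strict if $\mu>0$, and the last would be strict if $\lambda>0$. Hence $\lambda=\mu=0$. By the last assertion of Lemma 2.2 and symmetry, $(X,Y)$ is neither inf-consistent nor sup-consistent. □

**Proof of Theorem 1.2.** By Proposition 2.3 and symmetry, only (ii) $\Rightarrow$ (i) needs proof. Assume (ii), suppose that $\sup_Y\delta_X^-<a<\inf_X\delta_Y^+$, and take $p,\lambda$ from Lemma 2.2. We claim that some $w\in E$ satisfies

$$a<\delta_X^-(w),\qquad\text{and}\qquad\langle v,w\rangle\le\delta_Y^+(v)\ \text{ for all }v\in E.\tag{4}$$

If $\lambda>0$, take $w:=p/\lambda$. If $\lambda=0$, the pair is not inf-consistent, so $\delta_Y^+=+\infty$ on $\overline X$. Closure feasibility then gives $y_0\in\overline Y$ with $\delta_X^-(y_0)$ finite. Take $w:=y_0+tp$ with $t>0$ so large that $\delta_X^-(y_0)+t\,\delta_X^-(p)>a$. Then $\delta_X^-(w)>a$, and $\langle v,w\rangle\le\langle v,y_0\rangle\le\delta_Y^+(v)$ whenever $\delta_Y^+(v)$ is finite. This proves (4).

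By boundary sup-negligibility, $\delta_X^-<a$ on $\overline Y$, so $w\notin\overline Y$. Lemma 2.1, with $A:=w-Y$ and $K:=\{0\}$, now gives $v$ with $\delta_Y^+(v)<\langle v,w\rangle$. This contradicts (4). □

**Remark 2.4 (The two vectors in an example).** The outcome $\lambda=\mu=0$ does occur. Example A of [3] is the normal, inconsistent pair $X=\{1\}\times[1,\infty)$, $Y=[1,\infty)\times\{-1\}$ in $\mathbb R^2$. Here $\delta_Y^+(v)$ is finite exactly when $v_1\le0$, and $\delta_X^-(w)$ is finite exactly when $w_2\ge0$. Conditions (1) and (2) hold for every $a$ with $p=(1,0)$, $q=(0,1)$ and $\lambda=\mu=0$. □

**Remark 2.5 (Comparison with earlier proofs).** In [3], the sufficiency in Theorem 1.1 is reached through Lemmas 2.1 and 2.2 and Proposition 2.4 of that paper, in five steps:

1. Reduce to the inf-consistent case.
2. Separate the epigraph of $\delta_Y^+$ from an open convex set.
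3. Show that the separating hyperplane is not vertical.
4. Place its slope in $\overline Y$ by Peano's description of a closed convex hull through support functions, which is a further separation theorem.
5. Return from $\overline Y$ to $Y$ by deducing boundary negligibility from normality.

Conjugate duality works instead with the value function $\varphi(u):=\inf_{x\in X}\delta_Y^+(x+u)$, whose lower semicontinuity at $0$ is inf-normality. It needs the biconjugation theorem, with a separate discussion of improper functions. It also retains step 4, to identify $\varphi^{**}(0)$ with $\sup_{\overline Y}\delta_X^-$, and steps 1 and 5.

The present proof consists of one strong separation, its mirror image, and the line (3). It uses no separation theorem for open sets, convex hull formula, conjugate function or boundary negligibility. The two kinds of consistency are treated together, as are finite and infinite values.

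For Theorem 1.2 the gain is smaller. Its proof above stays closer to [3], but it dispenses with the separation of $X$ from the barrier cone of $Y$ and with the formula for the asymptotic cone. □

**Remark 2.6 (Sources of the ideas).** Both theorems are Greco's. The use of the epigraph of $\delta_Y^+$, the chain of inequalities in Proposition 2.3 and the ray $y_0+tp$ also come from [3]. Allowing arbitrarily small violations of a constraint goes back to Duffin [1], and normality of convex programs is treated in [4], §30.

The closest model for (3) is the classical derivation of linear programming duality from Farkas' lemma, in which a Farkas certificate is tested against weak duality (Gale [2]; see von Stengel [7], Proposition 2). That argument has one multiplier and assumes that both programs are feasible. Here there are two independent multipliers, each with its own strict inequality. This is why both must vanish, and why consistency on one side is enough. We know of no earlier proof of Theorem 1.1 along these lines. □

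## 3. A characterization of Hilbert spaces by minmax convex pairs

Completeness entered Section 2 only through Lemma 2.1. Some such tool is unavoidable: as the next proof shows, Theorem 1.1 contains the strong separation of a point from a closed convex set. The definitions of Section 1 make sense in any real inner product space.

**Proposition 3.1 (Completeness characterization).** *A real inner product space $E$ is complete if and only if every consistent and normal pair of nonempty convex subsets of $E$ is minmax.*

**Proof.** The "only if" part is Theorem 1.1. For the "if" part, let $Y$ be a nonempty convex set with $0\notin\overline Y$, and consider the pair $(E,Y)$. It is inf-normal because $B_\varepsilon(E)=E$, and inf-consistent because $\delta_Y^+(0)=0$. Since $\delta_E^-=-\infty$ away from the origin, we have

$$\sup_Y\delta_E^-=\sup_{B_\varepsilon(Y)}\delta_E^-=-\infty$$

for small $\varepsilon>0$, so the pair is also sup-normal. By hypothesis it is minmax, that is, $\inf_E\delta_Y^+=-\infty$. In particular some $v\in E$ satisfies $\delta_Y^+(v)<0$, and thus strongly separates $0$ from $Y$.

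Now let $\ell$ be a nonzero continuous linear functional on $E$, and take $Y:=\{\ell=1\}$. The functional $\langle v,\cdot\rangle$ is bounded above by a negative number on this hyperplane, so it equals a constant $c<0$ there. Hence $\ell=\langle v/c,\cdot\rangle$. The isometry $u\mapsto\langle u,\cdot\rangle$ therefore maps $E$ onto its dual space, which is complete. □

## References

[1] R. J. Duffin: Infinite programs, in: Linear Inequalities and Related Systems, H. W. Kuhn, A. W. Tucker (eds.), Annals of Mathematics Studies 38, Princeton University Press, Princeton (1956) 157–170.

[2] D. Gale: The Theory of Linear Economic Models, McGraw-Hill, New York (1960).

[3] G. H. Greco: Minmax convex pairs, J. Convex Analysis 13 (2006) 101–111.

[4] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[5] R. T. Rockafellar: Conjugate Duality and Optimization, CBMS-NSF Regional Conference Series in Applied Mathematics 16, SIAM, Philadelphia (1974).

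[6] W. Rudin: Real and Complex Analysis, 3rd ed., McGraw-Hill, New York (1987).

[7] B. von Stengel: Zero-sum games and linear programming duality, arXiv:2205.11196.
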